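# Resonance in D²: Tight Rates for Decentralized Training in Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

The D² algorithm of Tang et al. (2018) matches the leading term of centralized SGD when every iteration draws fresh samples. Training, however, is usually organized in epochs. We ask: *does D² still keep up with centralized training when each of $n$ workers makes repeated passes over $m$ local samples?*

In general it does not. For smooth nonconvex finite sums, a tuned constant step size, a vertex-transitive network and a large number $T$ of iterations, we prove that the worst-case rate is $\Theta((\sigma\Gamma/T)^{2/3})$. Here $\sigma^2$ is the variance within a worker and $\Gamma$ is an explicit gain. If each worker keeps one order, even a randomly chosen one, centralized SGD has $\Gamma\asymp m$, while D² on the lazy ring has
$$\Gamma\asymp\max_{k\ge1}\Big(\frac{\operatorname{dist}(2kn/m,\mathbb Z)}{n}+\frac{k^2}{m^2}\Big)^{-1}.$$
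At $m=2n$ the whole linear speedup is lost. Every $m\asymp n$ loses a factor of order at least $n^{1/3}$, and Fibonacci sizes attain this minimum. The cause is a resonance between the epoch and the network. Gradient tracking avoids it, as does D² with its correction damped by $1/m$. We also determine the rate under random reshuffling.

## 1 Introduction

Decentralized SGD (D-PSGD) slows down when workers hold different data. D² removes this *outer variance* while still sending one vector per iteration. With independent samples its leading term is the centralized one, $\sigma/\sqrt{nT}$, and the network affects only terms that decay faster.

This paper shows that the guarantee cannot be extended to training in epochs. Passing over the data improves the exponent from $T^{-1/2}$ to $T^{-2/3}$, for centralized SGD and D² alike. But the correction in D² turns disagreement between workers into a weakly damped wave, and repeated passes drive that wave periodically. The resulting loss appears in the leading term, so running longer does not remove it. We prove matching upper and lower bounds for this loss, evaluate it on rings, and show how to avoid it.

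The problem is
$$\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^mF_{i,j}(x),\qquad m\ge2.$$
An epoch consists of $m$ iterations in which each worker uses each of its samples once. We consider two schemes.

- **Fixed order.** Worker $i$ uses the same permutation $\pi_i$ in every epoch. It may be prescribed, or drawn once at random.
- **Reshuffling.** Every worker draws an independent uniform permutation in every epoch.

**Definitions and notations**

- $X_t$ has the local models $x_t^{(i)}$ as columns, and $\bar x_t$ is their mean. The columns of $G_t$ are the sample gradients used at time $t$.
- $W$ is symmetric with $W\mathbf 1=\mathbf 1$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We write $\mu=1-\lambda$ and $J=\mathbf 1\mathbf 1^\top/n$.
- $W$ is *vertex-transitive* if the permutations commuting with it act transitively on the workers.
- The *lazy ring* has $n\ge3$ and $W=(2I+S+S^{-1})/4$, where $S$ is the cyclic shift.
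- $\mathrm{Err}_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2$, where $T$ is a multiple of $m$.
- Unless stated otherwise, $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Organization.** Section 2 discusses earlier work and Section 3 describes the algorithms. Section 4 explains the resonance. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. Proofs are in the supplement.

## 2 Related work

**Removing the outer variance.** D² is the stochastic form of NIDS and exact diffusion (Li et al., 2019; Yuan et al., 2019), and is closely related to EXTRA (Shi et al., 2015). Alghunaim and Yuan (2022) sharpened the nonconvex bounds for D² and for gradient tracking. Bounds that use the whole spectrum of $W$ were obtained for D-PSGD by Takezawa et al. (2026), and for gradient tracking, with lower bounds, by Alghunaim et al. (2026). These stochastic analyses assume conditionally unbiased noise, under which the methods share one leading term.

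**Sampling without replacement.** Centralized $T^{-2/3}$ bounds appear in Mishchenko et al. (2020) and Nguyen et al. (2021), whose epoch-wise descent argument we use. Safran and Shamir (2020) and Yun et al. (2022) prove lower bounds without a gossip network.

The closest decentralized result is by Huang, Zhou and Pu (2023). They design reshuffling variants of exact diffusion and gradient tracking. Under a different variance condition, their upper bound corresponds to $\Gamma^2=m/(1-\lambda_2)$. We know of no earlier tight rate for D² under either scheme.

**Frequency-domain analysis.** Viewing optimizers as linear feedback systems follows Lessard et al. (2016) and Sundararajan et al. (2020). Banman et al. (2022) showed that temporally correlated data can destabilize momentum SGD through parametric resonance. Here the oscillator is the network, and the algorithm stays stable. Converting fluctuations into bias through a nonquadratic loss follows the iterate-bias idea of Glasgow et al. (2022).

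## 3 Preliminary: D² and its relatives

Starting from $X_{-1}=X_0=G_{-1}=0$, D² iterates
$$X_{t+1}=(2X_t-X_{t-1}-\gamma G_t+\gamma G_{t-1})W .$$
It belongs to the following class.

**Definition.** A *corrected method* is a recursion whose iterates satisfy
$$X_t=-\gamma\sum_{k=1}^tG_{t-k}\,h_k(W),\tag{1}$$
with real functions $h_k$ independent of $\gamma$, such that:

1. $h_k(1)=1$ for all $k\ge1$;
2. for $i\ge2$, the sequence $h_k(\lambda_i)$ decays exponentially and sums to zero.

The first condition says that $\bar x_t$ takes SGD steps. The second says that constant differences between workers' gradients leave no lasting disagreement.

Put $h_k=0$ for $k\le0$ and $H_\lambda(z)=\sum_kh_k(\lambda)z^{-k}$, so that $H_1(z)=1/(z-1)$. Let $N\ge m$ be any number with $|h_k(\lambda_i)|\le Ne^{-k/N}$ for all $k\ge1$ and $i\ge2$.

For D²,
$$H_\lambda(z)=\frac{\lambda(z-1)}{z^2-2\lambda z+\lambda},\qquad h_k(\lambda)=\frac{z_+^k+z_-^k}{2},\qquad z_\pm=\lambda\pm\sqrt{\lambda^2-\lambda}.\tag{2}$$
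So D² is a corrected method under the condition $\lambda_n>-1/3$ of Tang et al. With $W=J$ it is centralized SGD.

Two other corrected methods for $W\succeq0$ will serve as comparisons. *Gradient tracking* sends two vectors per iteration and has $H_\lambda(z)=(z-1)/(z-\lambda)^2$. *Damped D²* is the usual primal–dual form with a dual step $\alpha\in(0,1]$ and $Z_0=0$:
$$X_{t+\frac12}=X_t-\gamma G_t+Z_t,\qquad X_{t+1}=X_{t+\frac12}W,\qquad Z_{t+1}=Z_t+\alpha\big(X_{t+1}-X_{t+\frac12}\big).$$
It equals D² at $\alpha=1$, and has
$$H_\lambda(z)=\frac{\lambda(z-1)}{(z-1)(z-\lambda)+\alpha\mu z}.\tag{3}$$

## 4 The resonance

**D² sends gradients around the ring.** On the lazy ring, (2) becomes
$$h_k(W)=\frac12\Big(\frac{I+S}2\Big)^k+\frac12\Big(\frac{I+S^{-1}}2\Big)^k .$$
Each gradient splits into two packets that travel in opposite directions at half a hop per iteration. They return after $2n$ iterations and need about $n$ laps to flatten. If $m=2n$, they return just as their worker uses the same sample again, so successive epochs reinforce one another.

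**Which networks resonate?** With $q=4\sin^2(\omega/2)$, expanding (2) gives
$$|H_\lambda(e^{\mathrm i\omega})|^2=\frac{\lambda^2q}{\lambda(q-\mu)^2+\mu^3}.\tag{4}$$
A fixed order excites the frequencies $\omega=2\pi k/m$. The corresponding values of $q$ are the Laplacian eigenvalues of a cycle of length $m$. Thus D² resonates when $I-W$ nearly shares a small nonzero eigenvalue with that cycle.

For any corrected method, define the gains
$$\Gamma_{\rm fix}=\max_{1\le i\le n,\ 1\le k<m}\big|H_{\lambda_i}(e^{2\pi\mathrm ik/m})\big|,\qquad \Gamma_{\rm rr}^2=\frac1n\sum_{i=1}^n\mathcal V(\lambda_i),$$
where
$$\mathcal V(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}|H_\lambda(e^{\mathrm i\omega})|^2\Big(1-\frac{\sin^2(m\omega/2)}{m^2\sin^2(\omega/2)}\Big)d\omega .\tag{5}$$
Below, $\Gamma$ means $\Gamma_{\rm fix}$ for fixed orders and $\Gamma_{\rm rr}$ for reshuffling.

## 5 Theoretical guarantee

**Assumption 1.** The dimension is arbitrary, and the following hold.

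1. **Smoothness.** Every $\nabla F_{i,j}$ is $L$-Lipschitz.
2. **Inner variance.** $\frac1m\sum_j\|\nabla F_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.
3. **Initial point.** $f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta_0^2$.

**Theorem 1 (Upper bound).** There is an absolute $c>0$ such that, under Assumption 1 and either scheme, every corrected method with $\gamma\le c/(LN^3)$ satisfies
$$\mathrm{Err}_T\lesssim\frac{\Delta}{\gamma T}+\gamma^2L^2\sigma^2\Gamma^2+\frac{\sigma^2+\zeta_0^2}{T}.$$

**Theorem 2 (Lower bound).** Fix a corrected method on a vertex-transitive $W$, an epoch length $m$, and $L,\Delta,\sigma>0$. There is $T_0$ such that, for every $T\ge T_0$ and every $\gamma>0$, some problem satisfying Assumption 1 with $\zeta_0=0$ has
$$\mathrm{Err}_T\gtrsim\Big(\frac{L\Delta\sigma\Gamma}{T}\Big)^{2/3}.$$

(a) Under reshuffling, or for prescribed fixed orders, the problem can have convex samples and $f_1=\dots=f_n$.

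(b) For fixed orders, one nonconvex problem gives the bound for all choices of $\pi_1,\dots,\pi_n$ simultaneously.

**Corollary 3.** In the setting of Theorem 2, fix also $\zeta_0\ge0$. For all large $T$, the worst-case error at the best constant step size is $\asymp(L\Delta\sigma\Gamma/T)^{2/3}$.

So reaching a small error $\varepsilon^2$ takes $\asymp L\Delta\sigma\Gamma/\varepsilon^3$ iterations, and ratios of gains are ratios of running times. Centralized SGD has $\Gamma_{\rm fix}\asymp m$ and $\Gamma_{\rm rr}^2\asymp m/n$.

**Theorem 4 (D² on the lazy ring).** For all $n\ge3$ and $m\ge2$,
$$\Gamma_{\rm fix}\asymp\max_{k\ge1}\Big(\frac{\operatorname{dist}(2kn/m,\mathbb Z)}n+\frac{k^2}{m^2}\Big)^{-1}.\tag{6}$$
In particular,
$$m+\min\{m^2,(mn)^{2/3}\}\ \lesssim\ \Gamma_{\rm fix}\ \lesssim\ \min\{m^2,\ m+n^2\}.$$
If $m$ divides $2n$, then $\Gamma_{\rm fix}\asymp m^2$. If $m/2$ and $n$ are consecutive Fibonacci numbers, then $\Gamma_{\rm fix}\asymp n^{4/3}$.

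When a time-invariant linear method with finite memory sends one vector per iteration, $\mu$ enters its recursion through a rank-one term. The numerator and denominator of $H_\lambda$ are then affine in $\mu$. With fixed coefficients, this forces a resonance.

**Theorem 5 (Which methods resonate).**

(a) Let $H_{1-\mu}=(Q_0+\mu Q_1)/(P_0+\mu P_1)$, where the four real polynomials do not depend on $W$, $m$ or $\gamma$, and $P_0$ has strictly the largest degree. Suppose that $Q_0/P_0=1/(z-1)$. Suppose also that, for $0<\mu\le1$, the denominator has all its roots in the open unit disc and $H_{1-\mu}(1)=0$. Then for every large $m$ there is a lazy ring with $n\asymp m$ on which $\Gamma_{\rm fix}\gtrsim m^2$. These constants depend on the polynomials.

(b) For every $W\succeq0$, gradient tracking and damped D² with $\alpha=1/m$ both have $\Gamma_{\rm fix}\asymp m$.

**Theorem 6 (Reshuffling).** Let $W\succeq0$. Then D² has
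$$\Gamma_{\rm rr}^2\asymp\frac mn+\frac1n\sum_{i\ge2}\lambda_i^2\min\Big\{m^2,\frac1{1-\lambda_i}\Big\},$$
while gradient tracking has $\Gamma_{\rm rr}^2\lesssim\frac mn+\frac1n\sum_{i\ge2}\min\{m,\frac1{1-\lambda_i}\}$. On the lazy ring these are $\asymp m/n+\min\{m,n\}$ and $\lesssim m/n+\min\{\sqrt m,n\}$, respectively.

We draw four conclusions about the leading term.

**Linear speedup.** On the lazy ring with fixed orders, D² is within a constant factor of centralized SGD exactly when $m=O(1)$ or $m\gtrsim n^2$.

**Comparison with D-PSGD.** If $f_1=\dots=f_n$, the proof of Theorem 1 does not use the condition $\sum_kh_k=0$. It then covers D-PSGD, which has $H_\lambda=1/(z-\lambda)$ and $\Gamma_{\rm fix}\asymp m$ for $W\succeq0$. On such problems the correction in D² can cost a factor of order $m$.

**Comparison with gradient tracking.** The two methods have the same leading term under independent sampling. With fixed orders they can differ by a factor of order $m$.

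**A repair.** Damping by $1/m$ restores the centralized fixed-order rate on every $W\succeq0$, with one vector per iteration. Within the class of Theorem 5(a), no fixed choice of coefficients does so.

## 6 An example

Take the lazy ring with $m=2n$ and $f_1=\dots=f_n$. The table gives the order of the worst-case iteration count as $\varepsilon\to0$, in units of $L\Delta\sigma/\varepsilon^3$. Its entries follow from Section 5; we report no experiments.

| Method | Fixed order | Reshuffling |
|---|---|---|
| One worker holding all $mn$ samples | $n^2$ | $n$ |
| D², $n$ workers | $n^2$ | $n^{1/2}$ |
| Gradient tracking, $n$ workers | $n$ | $O(n^{1/4})$ |
| Centralized SGD, $n$ workers | $n$ | $1$ |

With a fixed order, $n$ workers running D² are no faster than one, up to a constant. For $n=16$, formula (4) gives a gain of about $25$ in the slowest mode, against about $5$ for centralized SGD. For $n=64$ the values are about $414$ and $20$.

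## 7 Conclusion

The agreement between D² and centralized SGD depends on how the samples are drawn. In epochs, the network enters the leading term. With fixed orders on a ring, it does so through the rational approximations of $2n/m$.

Our lower bounds concern constant step sizes, vertex-transitive networks and large $T$, and the hard problem may depend on $\gamma$ and $T$. We do not treat step-size schedules or prove lower bounds on irregular networks.

# Supplemental Materials

By rescaling, assume $L=1$. Write $(U*h)_t=\sum_{k=1}^tU_{t-k}h_k(W)$.

## A. Lemmas

For a sequence $(c_k)_{k\in\mathbb Z}$, cut $\mathbb Z$ into blocks of length $m$ whose right ends are congruent to $t$ modulo $m$. Let $\operatorname{var}_t(c)$ be the sum of the squared deviations of the $c_k$ from their block means. Put $V_t=\frac1n\sum_i\operatorname{var}_t(h(\lambda_i))$, which has period $m$.

**Lemma 7.** The mean of $V_t$ over a period is $\Gamma_{\rm rr}^2$. At least $1/32$ of the residues $t$ have $V_t\ge\Gamma_{\rm rr}^2/2$.

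*Proof.* A block contributes $\frac1m\sum_{k<l}(c_k-c_l)^2$. Two indices at distance $j<m$ share a block for $m-j$ residues. With $D_j=\sum_k(c_{k+j}-c_k)^2$, this gives
$$\frac1m\sum_{t=0}^{m-1}\operatorname{var}_t(c)=\frac1m\sum_{j<m}\Big(1-\frac jm\Big)D_j,\qquad \operatorname{var}_t(c)\le\frac1m\sum_{j<m}D_j.\tag{7}$$
For $c=h(\lambda)$, including $\lambda=1$, Parseval's identity gives $D_j=\frac1{2\pi}\int4\sin^2(j\omega/2)|H_\lambda|^2d\omega$. By Fejér's identity, the weight in (5) equals
$$\frac4m\sum_{j<m}\Big(1-\frac jm\Big)\sin^2\frac{j\omega}2.\tag{8}$$
Hence the first expression in (7) equals $\mathcal V(\lambda)$, which proves the first claim.

Next, $D_j\le2D_{\lfloor j/2\rfloor}+2D_{\lceil j/2\rceil}$, so $\sum_{j<m}D_j\le8\sum_{j\le m/2}D_j$. By (7), $V_t\le16\Gamma_{\rm rr}^2$ for all $t$. The second claim follows. ∎

In the next two lemmas and in Section C, $O(\cdot)$ and "small $\gamma$" may depend on the method, $W$, $m$ and $\Delta$. They never depend on $t$, $T$ or the orders.

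**Lemma 8.** For small $\gamma$, if $G_t=\frac12X_t+U_t$ in (1), then $X=-U*K$ for a kernel $K$ with these properties:

1. $K_k(1)=\gamma(1-\gamma/2)^{k-1}$, and $\sum_k|K_k(\lambda_i)-\gamma h_k(\lambda_i)|=O(\gamma^2)$ for $i\ge2$.
2. The transfer function of $K$ is $\gamma H_\lambda/(1+\gamma H_\lambda/2)$, and $\sum_{k>t}\|K_k(W)\|=O(e^{-\gamma t/2})$.
3. If all columns of all $U_t$ have norm at most $b$, then all columns of all $X_t$ have norm at most $3b$.

*Proof.* The kernel solves $K=\gamma h-\frac\gamma2h*K$. For $\lambda=1$ the solution is as stated. For the other eigenvalues, the Neumann series converges in the norm $\sum_ke^{k/(2N)}|c_k|$, and equals $\gamma h+O(\gamma^2)$ in that norm. This proves items 1 and 2. In item 3, the mean contributes at most $2b$ and the other modes contribute $O(\gamma)b$. ∎

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. Fix a smooth, bounded, nondecreasing $\rho$ with $\rho(y)=y$ on $[-1,1]$. We take their first two derivatives bounded by absolute constants, in every dimension. For $A>0$, let
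$$\phi(u,y)=\tfrac14(\|u\|^2+y^2)+B(u,y),\qquad B(u,y)=\kappa A^2\rho(y/A)\,\chi(u/A).$$
The absolute constant $\kappa\le1/8$ is small enough that $\|\nabla B\|\le A/8$, $\|\nabla^2B\|\le1/8$ and $|B|\le A^2$. Then $\phi$ is convex and $\frac58$-smooth, and $\phi(0)-\inf\phi\le A^2$.

**Lemma 9.** Let $\gamma$ be small. Suppose worker $i$ receives, in the coordinates $(u,y)$, the gradient $\nabla\phi(u_t^{(i)},y_t^{(i)})+(\xi_t^{(i)},0)$, for any vectors $\xi_t^{(i)}$. Let $\Xi_t$ have these vectors as columns, and put $Y=-\Xi*K$. Let $p$ be the fraction of pairs $(i,t)$ with $t<T$ for which $\|Y_t^{(i)}\|\ge2A$. Then
$$\frac2T\sum_{t<T}\|\nabla\phi(\bar u_t,\bar y_t)\|\ge\kappa Ap-\frac A{\gamma T}.$$

*Proof.* Apply Lemma 8 to the input $\nabla B$. It gives $|y_t^{(i)}|\le A$ and $\|u_t^{(i)}-Y_t^{(i)}\|\le A$. Therefore $\partial_y\phi=y/2+\kappa A\chi(u/A)$ at the local models and at their mean.

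We claim that
$$2\|\nabla\phi(\bar u_t,\bar y_t)\|\ge\bar y_t/2+\kappa A.$$
If $\|\bar u_t\|\le A/2$, the right side equals $\partial_y\phi$. Otherwise $\|\nabla_u\phi\|\ge A/4-A/8\ge\kappa A$ and $\partial_y\phi\ge\bar y_t/2$.

The mean takes SGD steps, so
$$\frac{\bar y_t}2=\frac{\bar y_t-\bar y_{t+1}}\gamma-\frac{\kappa A}n\sum_i\chi(u_t^{(i)}/A).$$
Substitute this into the claim and sum over $t$. The first term telescopes to at least $-A/\gamma$. The cutoff is at most $1$, and it vanishes whenever $\|Y_t^{(i)}\|\ge2A$. ∎

## B. Proof of Theorem 1

Write $\|U\|_n=\|U\|_F/\sqrt n$. For a sequence of matrices put $[U]^2=\sum_{t<T}\mathbb E\|U_t\|_n^2$, and use the same notation for scalars. Let $a_t=\bar x_{m\lfloor t/m\rfloor}$, with $a_t=0$ for $t<0$. Define
$$g_t=\|\nabla f(a_t)\|,\qquad d_t=\|X_t-a_t\mathbf 1^\top\|_n,\qquad \nu_t=\|a_t-a_{t-1}\|.$$

**Descent.** In an epoch starting at $a$, every sample is used once. So the mean moves to $a-\gamma m(\nabla f(a)+b)$, where $\|b\|$ is at most the epoch average of $d_t$. Since $\gamma m\le1$, smoothness shows that $f$ decreases by at least $\frac{\gamma m}2(\|\nabla f(a)\|^2-\|b\|^2)$. Summing over epochs gives
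$$[g]^2\le2\Delta/\gamma+[d]^2,\qquad [\nu]\le\gamma\sqrt m\,([g]+[d]).\tag{9}$$

**Decomposition.** Put $h_k^\perp=h_k(W)(I-J)$. By (1), $X_t-a_t\mathbf 1^\top=-\gamma(\mathcal KG)_t$, where
$$(\mathcal KG)_t=\sum_{s=m\lfloor t/m\rfloor}^{t-1}G_sJ+\sum_{k=1}^tG_{t-k}h_k^\perp .$$
Split $G_t=M_t+\Xi_t+R_t$. The columns of $M_t$ are $\nabla f_i(a_t)$. Those of $\Xi_t$ are the current sample gradients at $a_t$, minus $\nabla f_i(a_t)$. Then $\|R_t\|_n\le d_t$, and Young's convolution inequality gives $[\mathcal KR]\le(m+N^2)[d]$.

Since $\sum_kh_k^\perp=0$, we have $\|\sum_{j\le k}h_j^\perp\|\le N^2e^{-k/N}$. Also $\|M_0(I-J)\|_n\le\zeta_0$, and $\|M_t-M_{t-1}\|_n\le\nu_t$ for $t\ge1$. Summation by parts yields
$$[\mathcal KM]\le m[g]+N^3\zeta_0+N^3[\nu].$$

We now show, for both schemes, that
$$[\mathcal K\Xi]\lesssim\Gamma\sigma\sqrt T+N^3\sigma+N^3[\nu].\tag{10}$$

**Fixed order.** Here $\Xi_t=\Phi_t(a_t)$, where $\Phi_t(x)$ is $2$-Lipschitz in $x$ and $m$-periodic in $t\in\mathbb Z$. Over a period it has mean zero and mean square at most $\sigma^2$.

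The first sum in $\mathcal K\Xi$ has norm at most $m\sigma\le2\pi\Gamma\sigma$, because $\Gamma\ge|H_1(e^{2\pi\mathrm i/m})|$. The second sum equals
$$\sum_{k\ge1}\Phi_{t-k}(a_t)h_k^\perp+\sum_{k\ge1}\big(\Phi_{t-k}(a_{t-k})-\Phi_{t-k}(a_t)\big)h_k^\perp-\sum_{k>t}\Phi_{t-k}(0)h_k^\perp .$$
Within an epoch $a_t$ is constant. By the discrete Parseval identity, the first term therefore has mean square at most $\Gamma^2\sigma^2$ over that epoch. The second term has norm at most $2N^2\sum_{j\ge0}e^{-j/N}\nu_{t-j}$. The third has norm at most $\sqrt m\,\sigma N^2e^{-t/N}$. This proves (10) for every choice of orders.

**Reshuffling.** The $\Xi_t$ sum to zero over each epoch, so $\mathcal K\Xi=\Xi*h$. For vectors $\xi_j$ with zero sum and a uniform permutation $\pi$,
$$\mathbb E\Big\|\sum_sc_s\xi_{\pi(s)}\Big\|^2=\frac{\sum_j\|\xi_j\|^2}{m-1}\sum_s(c_s-\bar c)^2.$$
The point $a_t$ is determined before the permutations of its epoch are drawn. So the contributions to $\Xi*h$ of distinct worker–epoch pairs are orthogonal in $L^2$. Summing the identity over these pairs and diagonalizing $W$ gives $\mathbb E\|(\Xi*h)_t\|_n^2\le2\sigma^2V_t$. Lemma 7 now gives (10).

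**Conclusion.** Combining the three bounds with (9),
$$[d]\lesssim\gamma\Gamma\sigma\sqrt T+\gamma N^3(\sigma+\zeta_0)+(\gamma N^2+\gamma^2N^{7/2})([g]+[d]).$$
For $\gamma\le c/N^3$ with $c$ small, this implies $[d]\le\frac12[g]+C(\gamma\Gamma\sigma\sqrt T+\sigma+\zeta_0)$ with $C$ absolute. Insert this into $[g]\le\sqrt{2\Delta/\gamma}+[d]$, and use $\|\nabla f(\bar x_t)\|\le g_t+d_t$. ∎

## C. Proof of Theorem 2 and Corollary 3

Rescale so that also $\sigma=1$, and put $\gamma_*=(\Delta/(\Gamma^2T))^{1/3}$. Steps 1–3 prove the following statement for a small $\gamma_0$ independent of $T$:
$$\text{for large }T\text{ and }\gamma_*\le\gamma\le\gamma_0,\text{ some admissible problem has }\mathrm{Err}_T\gtrsim\gamma^2\Gamma^2.\tag{11}$$
In this range, $\gamma^{-1}\log(1/\gamma)=o(T)$ uniformly. By Lemma 9 and Jensen's inequality, it suffices to arrange $A\asymp\gamma\Gamma$ and $\mathbb Ep\gtrsim1$.

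**Step 1: prescribed fixed orders.** Let $\lambda$ and $\omega=2\pi k/m$ attain $\Gamma_{\rm fix}$. By transitivity, the projector onto the eigenspace of $\lambda$ has constant diagonal. Hence there are real unit vectors $v_i$ with $\sum_jW_{ij}v_j=\lambda v_i$.

Let $u$ range over the complexification of their span, viewed as a real Euclidean space. For $0\le s<m$, set
$$F_{i,\pi_i(s)}(u,y)=\phi(u,y)+\kappa\langle e^{\mathrm i\omega s}v_i,u\rangle,\qquad A=\kappa\gamma\Gamma/8.$$
Then $f_i=\phi$, and Assumption 1 holds for small $\gamma$.

The forcing is $\xi_t^{(i)}=\kappa e^{\mathrm i\omega t}v_i$. By Lemma 8, $Y_t^{(i)}$ is within $O(e^{-\gamma t/2})$ of a vector of norm
$$\frac{\kappa\gamma\Gamma}{|1+\gamma H_\lambda(e^{\mathrm i\omega})/2|}\ge4A.$$
Thus $\|Y_t^{(i)}\|\ge2A$ after $O(\gamma^{-1}\log(1/\gamma))$ iterations, and $p\ge1/2$.

**Step 2: all fixed orders at once.** We add coordinates that record the orders and then switch on the forcing of Step 1. They are a clock $r\in\mathbb R$ and a block $w_{i,j}=(w_{i,j,s})_{0\le s<m}$ for each sample.

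Let $\psi(0)=0$ and $\psi'(w)=\max\{0,\min\{w,3-w\}\}$. With $e_s$ the standard basis of $\mathbb R^m$ and a small constant $\delta>0$, define
$$\Sigma_{i,j}=-\gamma^3\sum_s\chi\Big(\frac r{\gamma\delta}-m-s\Big)\rho(w_{i,j,s}),\qquad \Lambda_{i,j}=\kappa\sum_s\chi(w_{i,j}-3e_s)\,\rho\big(\langle e^{\mathrm i\omega s}v_i,u\rangle\big),$$
$$F_{i,j}=\phi(u,y)-\delta\rho(r)-\delta\sum_{i',j',s}\psi(w_{i',j',s})+\Sigma_{i,j}+\Lambda_{i,j}-\frac1m\sum_{j'}\Lambda_{i,j'} .$$

*The problem is admissible.* The summands of $\Lambda_{i,j}$ have disjoint supports. For a small absolute $\kappa$, the centered $\Lambda$ term therefore has gradient and Hessian of norm at most $1/8$. The function $\Sigma_{i,j}$ and its first two derivatives are $O(\gamma)$. Choose $\delta$, independently of $\gamma$, so that the two $\delta$ terms together are $\frac18$-smooth and bounded by $\Delta/2$.

For small $\gamma$, Assumption 1 then holds. All sample gradients agree at the origin, so $\zeta_0=0$. The $\Lambda$ terms cancel in each $f_i$, so $\nabla_{(u,y)}f=\nabla\phi$.

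Lemma 8 gives $\|u_t^{(i)}\|\le1$ and $|y_t^{(i)}|\le A$. All gradients along the run are therefore $O(1)$. By (1), all local models in one epoch lie within $O(\gamma)$ of each other.

*The orders are recorded.* The derivative of $\chi$ vanishes at the integers. By induction, every worker has $r_t=t\gamma\delta$ for $t\le2m$. Afterwards $r_t\ge2m\gamma\delta$, where the $\Sigma$ terms have zero gradient.

Consequently $\Sigma$ acts only at the times $m+s$ with $0\le s<m$. At such a time it changes the mean of $w_{i,\pi_i(s),s}$ from $0$ to $\gamma^4/n$, for each $i$. Call these coordinates *marked*. Each block has exactly one.

Unmarked coordinates stay zero at every worker. Indeed, $\psi'(0)=0$, and the cutoffs centered on unmarked axes vanish near the iterates. The remaining cutoff is radial, so its derivative in an unmarked direction is zero there.

*The record is amplified.* Let $\bar w$ be the mean of a marked coordinate after it is marked. While $\bar w\le3/2$, all local values are below $2$. There the cutoff vanishes and $\psi'(w)\ge w/2$, so $\bar w_{t+1}\ge(1+\gamma\delta/2)\bar w_t$. Hence $\bar w$ passes $3/2$ within $O(\gamma^{-1}\log(1/\gamma))$ iterations.

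In each later epoch, all samples are evaluated within $O(\gamma)$ of one point. The centered terms cancel up to that error, so
$$\bar w_{t+m}=\bar w_t+\gamma m\delta\,\psi'(\bar w_t)+O(\gamma^2).$$
On $[1,11/4]$ this increment is at least $\gamma m\delta/8$. After $O(1/\gamma)$ more iterations, $\bar w$ therefore stays above $8/3$.

If $\bar w\in[13/4,10/3]$, all local values lie in $(3,7/2)$, where this coordinate has exactly zero gradient. Steps have size $O(\gamma)$, so $\bar w$ never exceeds $10/3$.

*The forcing starts.* From a time $t_0=O(\gamma^{-1}\log(1/\gamma))$ on, every marked coordinate is within $1/2$ of $3$ at every worker. Then $\Lambda_{i,\pi_i(s)}=\kappa\langle e^{\mathrm i\omega s}v_i,u\rangle$, and these terms sum to zero over $s$.

Thus $\xi_t^{(i)}$ is bounded before $t_0$ and equals $\kappa e^{\mathrm i\omega t}v_i$ afterwards, whatever the orders are. The argument of Step 1, with transient $O(e^{-\gamma(t-t_0)/2})$, gives $p\ge1/2$.

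**Step 3: reshuffling.** Let $u\in\mathbb R^{nm}$, with standard basis $e_{i,j}$. Put
$$F_{i,j}=\phi(u,y)+\Big\langle e_{i,j}-\frac1m\sum_{j'}e_{i,j'},\ u\Big\rangle,\qquad A=\gamma\Gamma/6.$$
Again $f_i=\phi$, and Assumption 1 holds for small $\gamma$.

The vector $Y_t^{(i)}$ is a sum of independent centered vectors $Z_b$, one for each worker $i'$ and each epoch. Each has the deterministic squared norm $\sum_s(c_s-\bar c)^2$, where $c_s=K_{t-s}(W)_{i'i}$ and $s$ ranges over that epoch. With $E_t=\mathbb E\|Y_t^{(i)}\|^2$, it follows that
$$\mathbb E\|Y_t^{(i)}\|^4=E_t^2+4\sum_{b<b'}\mathbb E\langle Z_b,Z_{b'}\rangle^2\le3E_t^2.$$
The Paley–Zygmund inequality gives $\Pr(\|Y_t^{(i)}\|^2\ge E_t/2)\ge1/12$.

By transitivity, $E_t$ does not depend on $i$. Averaging over $i$ shows that it equals $\frac1n\sum_l\operatorname{var}_t(K(\lambda_l))$, restricted to the blocks that correspond to epochs of the run.

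As $\gamma\to0$, we have $E_t/\gamma^2=V_t+o(1)$ uniformly for $t\ge1/\gamma$. For $l\ge2$ this follows from Lemma 8 and the decay of $h$. For $l=1$, the explicit kernel shows that the current epoch contributes $\operatorname{var}_t(h(1))+O(\gamma)$, and that all completed epochs together contribute $O(\gamma)$.

By Lemma 7, $E_t\ge\gamma^2\Gamma^2/4$ on at least $1/32$ of the residues, for $t\ge1/\gamma$. At those times $\sqrt{E_t/2}\ge2A$. Hence $\mathbb Ep\gtrsim1$, which completes the proof of (11).

**Step 4: all step sizes.** Note that $\gamma_*^2\Gamma^2=\Delta/(\gamma_*T)=(\Delta\Gamma/T)^{2/3}$. So (11) settles the range $\gamma_*\le\gamma\le\gamma_0$. Three ranges remain.

- For $\gamma<\gamma_*$, let every sample be $\frac a2(x-R)^2$, with $a=\min\{1,1/(2\gamma T)\}$ and $aR^2/2=\Delta$. All workers run gradient descent. The squared gradient is $2a\Delta(1-\gamma a)^{2t}\ge a\Delta/2$, which is at least $\Delta/(4\gamma_*T)$ for large $T$.
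- For $\gamma_0<\gamma<2$, multiply the problem built for $\gamma_0$ by $\gamma_0/\gamma$. It remains admissible and produces the same iterates. Hence $\mathrm{Err}_T\gtrsim\gamma_0^4\Gamma^2$.
- For $\gamma\ge2$, the quadratic with $a=1$ gives $\mathrm{Err}_T\ge2\Delta$.

The last two bounds do not depend on $T$, so they exceed $(\Delta\Gamma/T)^{2/3}$ for large $T$. This proves Theorem 2.

For Corollary 3, take $\gamma=\gamma_*$ in Theorem 1. This step size is allowed for large $T$, and the last term of the bound is then of lower order. ∎

## D. Proof of Theorem 4

The eigenvalues are $\lambda=\cos^2\theta$ with $\theta=\pi j/n$ and $0\le j\le n/2$. The roots in (2) are $z_\pm=\cos\theta\,e^{\pm\mathrm i\theta}$. By symmetry it suffices to take $z=e^{\mathrm i\omega}$ with $\omega=2\pi k/m\in(0,\pi]$. Then
$$|z-z_+|\asymp|\omega-\theta|+\theta^2,\qquad |z-z_+|\le|z-z_-|\le|z-1|+\sin\theta.$$

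Since $H_\lambda=\frac12\sum_\pm z_\pm/(z-z_\pm)$, we have $|H_\lambda|\le1/|z-z_+|$. If $\theta\le\pi/3$ and $\omega\ge\theta/2$, the quotient in (2) gives the matching bound $|H_\lambda|\gtrsim1/|z-z_+|$. For all other pairs, $1/|z-z_+|\lesssim m$, and the pair $j=0$, $k=1$ already contributes that order. Therefore
$$\Gamma_{\rm fix}^{-1}\asymp\min_{k\ge1,\ j\ge0}\Big(\Big|\frac{2k}m-\frac jn\Big|+\frac{j^2}{n^2}\Big).\tag{12}$$
We have dropped the upper limits on $j$ and $k$, since pairs beyond them give values of at least $1/4$.

At a minimizer, $\eta=|2k/m-j/n|\le2/m\le1$. So $4k^2/m^2\le2j^2/n^2+2\eta$, and also $\operatorname{dist}(2kn/m,\mathbb Z)/n\le\eta$. Conversely, the integer $j$ nearest to $2kn/m$ satisfies $j/n\le4k/m$. These two observations turn (12) into (6).

*Upper bounds.* The term $k^2/m^2$ in (6) gives $\Gamma_{\rm fix}\lesssim m^2$. Separating $j=0$ from $j\ge1$ in (12) gives $\Gamma_{\rm fix}\lesssim m+n^2$.

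*Lower bounds.* The pair $j=0$, $k=1$ gives $\Gamma_{\rm fix}\gtrsim m$. If $m\le\sqrt n$, or if $m$ divides $2n$, then $k=1$ in (6) gives $\Gamma_{\rm fix}\gtrsim m^2$.

If $m\ge\sqrt n$, put $Q=(m^2/n)^{1/3}\ge1$. Dirichlet's approximation theorem gives $1\le k\le Q$ with $\operatorname{dist}(2kn/m,\mathbb Z)\le1/Q$. Both terms in (6) are then at most $(mn)^{-2/3}$.

*Fibonacci sizes.* In this case $2n/m$ has reduced denominator $m/2$ and bounded partial quotients. Thus $\operatorname{dist}(2kn/m,\mathbb Z)\gtrsim1/k$ for $k<m/2$. Since $m\asymp n$, the expression in parentheses in (6) is $\gtrsim1/(nk)+k^2/n^2\gtrsim n^{-4/3}$. For $k\ge m/2$ it is at least $1/4$. ∎

## E. Proof of Theorem 5

(a) The hypotheses give $Q_0(1)=Q_1(1)=0$ and $P_0=(z-1)Q_0$. So $P_0=(z-1)^eR(z)$, with $e\ge2$ and $R(1)\ne0$. Since $1$ is not a root of the denominator for $\mu>0$, the number $\beta=P_1(1)/R(1)$ is nonzero.

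As $\mu\to0$, the $e$ roots near $1$ are $1+(-\beta\mu)^{1/e}(1+o(1))$, over all choices of the $e$-th root. If $e\ge3$ or $\beta<0$, one of them lies outside the unit disc. Hence $e=2$ and $\beta>0$.

Take $z=e^{2\pi\mathrm i/m}$, so that $(z-1)^2=-qz$ with $q=4\pi^2/m^2+O(m^{-4})$. Let $n$ be the integer nearest to $m\sqrt\beta/2$. The lazy ring then has a mode with
$$\mu=\sin^2(\pi/n)=q/\beta+O(m^{-3}).$$
In this mode the denominator equals $zR(z)(-q+\beta\mu+O(\mu/m))=O(m^{-3})$. The numerator equals $(z-1)(R(z)+O(\mu))$, which has order $1/m$. So $|H_{1-\mu}(z)|\gtrsim m^2$.

(b) For $\lambda\in[0,1]$ and $|z|=1$, we have $|z-\lambda|^2=\mu^2+\lambda q\gtrsim\mu^2+q$. Gradient tracking therefore satisfies
$$|H_\lambda|^2\lesssim1/(q+\mu^2).\tag{13}$$
At the nontrivial $m$-th roots of unity, $\sqrt q=|z-1|\ge4/m$. Hence $\Gamma_{\rm fix}\lesssim m$.

The denominator in (3) is a monic quadratic with constant term $\lambda$. For $\lambda\in[0,1)$ it is positive at $z=\pm1$, so its roots lie in the open unit disc. With $\alpha=1/m$, at the same roots of unity, $|z-1||z-\lambda|\ge4\alpha\mu$. Therefore
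$$|H_\lambda(z)|\le\frac{4\lambda}{3|z-\lambda|}\le\frac4{3\sqrt q}\le\frac m3.$$
For both methods, $\lambda=1$ gives the matching lower bound. ∎

## F. Proof of Theorem 6

The weight in (5) is $\asymp\min\{1,m^2\omega^2\}$. For $|\omega|\le2\pi/m$ this follows from (8). For larger $|\omega|$ it follows from $m|\sin(\omega/2)|\ge2$. For $\lambda=1$ we have $D_j=j$, so (7) gives $\mathcal V(1)\asymp m$.

Now take D² and $\lambda\in[0,1)$. Here $|z_\pm|^2=\lambda$ and $|1-z_\pm|^2=\mu$. So $h_1=\lambda$, and for $k\ge1$,
$$|h_k|\le\lambda^{k/2},\qquad |h_{k+1}-h_k|\le\sqrt\mu\,\lambda^{k/2}.$$
It follows that $D_j\le4\sum_kh_k^2\le8\lambda^2/\mu$ and $D_1\le2$. Together these give $D_1\le16\lambda^2$. Since $D_j\le j^2D_1$, identity (7) yields $\mathcal V(\lambda)\lesssim\lambda^2\min\{m^2,1/\mu\}$.

For the reverse bound, $D_j\ge h_1^2=\lambda^2$ suffices when $\mu\ge1/4$. When $\mu<1/4$, the positive frequencies with $q\in[\mu,\mu+\mu^{3/2}]$ form an interval of length $\asymp\mu$. On this interval $\omega\asymp\sqrt\mu$, and (4) gives $|H_\lambda|^2\gtrsim\mu^{-2}$. Hence
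$$\mathcal V(\lambda)\gtrsim\mu^{-1}\min\{1,m^2\mu\}=\min\{m^2,1/\mu\}.$$

For gradient tracking, integrating (13) against the weight gives $\mathcal V(\lambda)\lesssim\min\{m,1/\mu\}$.

On the lazy ring, the mode with index $1\le j\le n/2$ has $\mu\asymp j^2/n^2$, and it has $\lambda\ge1/4$ when $j\le n/3$. Summing over $j$ gives the two ring estimates. ∎
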